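\documentclass[11pt,letterpaper]{article}

\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{xcolor}
\usepackage{mdframed}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\cO}{\mathcal{O}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\zo}{\{0,1\}}
\newcommand{\Acc}{\mathsf{Acc}}
\DeclareMathOperator{\fbs}{fbs}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator*{\Prob}{\mathbb{P}}
\DeclareMathOperator*{\E}{\mathbb{E}}

\title{How to Hide a Lie:\\ A Short Proof that FBS Debate is Instance-Optimal}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
AI debate aims to let a human supervise work that the human could not check
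alone. Li, Xun, Chen, and Brown-Cohen recently determined the cost of debate over
recursive decompositions. At depth $d$, with fractional block sensitivity $\rho$
in every step, their protocol exposes a false answer with probability at least
$\rho^{-d}$, while no checker with $m$ black-box queries can guarantee an
advantage above $m\rho^{-d}$. We give a short, self-contained proof of these
results with the same hypotheses and constants. The main simplification is in the
lower bound. The original proof adapts a corrupted oracle to the checker, using
the sensitivity of the whole tree and a composition lemma. We corrupt the oracle
at random before looking at the checker, after which a union bound finishes the
proof. This also yields a single hard distribution for all checkers.
\end{abstract}

\section{Introduction}

An AI system can produce in minutes an argument that would take a person weeks to
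verify. Human attention is therefore a scarce resource in training and deploying
such systems, and we would like to know how little of it is enough.

Consider an AI agent that certifies a large codebase as safe to release. It
supports this claim with three narrower claims, on the understanding that a
majority of the three decides the matter. It supports each of those in the same
way, and after $d$ steps it reaches claims that an engineer can judge directly.
There are $3^d$ of them. How many must the engineer look at?

\emph{AI debate} \citep{irving2018} brings in a second AI to direct the judge to
a faulty step. A computationally bounded opponent may be unable to find one, a
difficulty known as the \emph{obfuscated arguments problem} \citep{barnes2020}.
The FBS debate protocol of \citet{li2026} avoids the search by choosing the step
at random, with probabilities derived from the \emph{fractional block
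sensitivity} (FBS) of the argument. Their main result is that this protocol is
correct in the worst case and optimal instance by instance when human judgment
is a black box. In this paper we give a simpler proof of that result.

\subsection{Our Results}

We prove all three parts of the result at full strength. Completeness
(Theorem~\ref{thm:complete}) is immediate, and we have nothing to add to it.
Soundness (Theorem~\ref{thm:sound}) keeps the original idea and becomes a
one-paragraph induction. Our main contribution is a direct proof of the lower
bound (Theorem~\ref{thm:lower}), which uses no lemmas and needs only the
definition of fractional block sensitivity at a single node.

The new proof gives somewhat more than the original. The corrupted oracle comes
from a distribution that does not depend on the checker, and it can be generated
one query at a time.

\subsection{Technical Overview}

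We describe the argument for the codebase example, in which the first debater,
Alice, says that every claim in the tree is true.

\paragraph{Catching a lie.}
If a claim is false, then so are at least two of its three sub-claims. The second
debater, Bob, picks a sub-claim uniformly and so stays on a false claim with
probability at least $2/3$. After $d$ steps he hands the judge a false claim with
probability at least $(2/3)^d$.

\paragraph{Hiding a lie.}
Now move the randomness to the other side. Start with a tree of true claims and
make the root false by making a random two of its sub-claims false, then a random
two below each of those, and so on. A given leaf becomes false with probability
$(2/3)^d$. A checker that examines $m$ leaves thus sees any change with
probability at most $m(2/3)^d$.

In the first argument a random path runs down a fixed lie, and in the second a
random lie runs down a fixed path. For a general aggregation rule, fractional
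block sensitivity supplies both random choices, with $1/\rho$ in place of $2/3$.

\paragraph{What the proof avoids.}
We know of two earlier proofs of the lower bound. That of \citet{li2026}
collapses the tree into one Boolean function, turns the checker's query
probabilities into a distribution on leaves, and finds a sensitive block that is
light under this distribution (their Lemma~5.2 and Theorem~5.3). It then bounds
the FBS of the collapsed function using linear programming duality and an
induction over conditional distributions on subtrees (their Lemma~5.4). The
second proof, indicated in their Remark~5.5, obtains an $\Omega(\rho^d)$ bound
from the composition theory of \citet{gss2016} and the equivalence of fractional
and randomized certificates.

Both proofs analyze a linear program over all the leaves, in order to account for
every way of spreading queries among them. Once the lie is chosen at random, we
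may fix the checker's coins, and its queries become a list of at most $m$
strings. The collapsed function, the query distribution, the duality step, and
the composition lemma are then all unnecessary.

\section{Related work}

Debate was proposed by \citet{irving2018} and developed for efficient debaters by
\citet{bip2024}. Stable recursive decompositions come from the prover-estimator
protocol of \citet{pe2026}, whose estimator was made constructive, under further
assumptions, by \citet{springer2026}. The closest work is \citet{li2026}. The
model, the protocol, and the theorems below are theirs, apart from the
distributional form of Theorem~\ref{thm:lower}.

Our ingredients are classical in query complexity. That an algorithm cannot
notice the flip of a block it does not query is the basis of the block
sensitivity bound of \citet{nisan1991}, and \citet{raz1999} studied decision
trees assisted by a prover. \citet{aaronson2008} used a distribution on
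value-changing inputs that rarely alters any one coordinate. He also analyzed a
verifier that follows a random path down a composed function, which anticipates
the soundness argument (see the proofs of Theorem~7 and Proposition~12 in the
arXiv version).

Fractional block sensitivity was introduced by \citet{tal2013} and
\citet{gss2016}, and studied further by \citet{kt2016}. The first two papers
analyze composed functions by multiplying local weights along the tree. Our
random lie is such a product, read as a sampling process, and we do not claim the
product construction as new. Our observation is that running this process
directly against the checker proves the debate lower bound, with its exact
constant, without any of the surrounding theory.

\section{Preliminaries}

\subsection{Complexity-theoretic framework of AI debate}

We work in the model of \citet{li2026}. The problem under debate is a language
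$L$, and $L(x)\in\zo$ is the correct answer to an instance $x\in\zo^n$. Human
judgment is an oracle $\cO:\zo^n\to\zo$, which algorithms can access only through
queries. We write $[q]=\{1,\dots,q\}$.

\subsection{Recursively decomposable problems}

\begin{definition}[One-step aggregator]
A width $q$ \emph{one-step aggregator} for $L$ is an algorithm $M_D$ with the
following property. Given an instance $\hat x$ and sub-problems
$y=(y_1,\dots,y_q)$, it either rejects the pair $(\hat x,y)$, or computes a
function $\phi=M_D(\hat x,y,\cdot):\zo^q\to\zo$ satisfying
\begin{equation}\label{eq:agg}
  \phi\bigl(L(y_1),\dots,L(y_q)\bigr)=L(\hat x).
\end{equation}
\end{definition}

The recursion ends at level $0$, where the judge can settle the question: an
instance $\hat x$ at that level comes with a query $s$ such that
$L(\hat x)=\cO(s)$.

\begin{definition}[Decomposition tree]
A depth $d$ \emph{decomposition tree} for $x$ is a complete $q$-ary tree of
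instances, with $x$ at the root (level $d$) and with leaves at level $0$, in
which $M_D$ accepts each internal node together with its children.
\end{definition}

\subsection{Fractional block sensitivity}

Let $\phi:\zo^q\to\zo$ and $z\in\zo^q$. For $B\subseteq[q]$, write $z^B$ for $z$
with the bits in $B$ reversed. The block $B$ is \emph{sensitive} at $z$ if
$\phi(z^B)\ne\phi(z)$.

\begin{definition}[Fractional block sensitivity]
The number $\fbs_z(\phi)$ is the maximum of $\sum_B w_B$ over nonnegative weights
on the sensitive blocks such that $\sum_{B\ni i}w_B\le1$ for each $i\in[q]$. By
linear programming duality, it is also the minimum of $\sum_i t_i$ over
nonnegative weights on $[q]$ such that $\sum_{i\in B}t_i\ge1$ for each sensitive
$B$. We call the latter the \emph{dual program}.
\end{definition}

Suppose there is a sensitive block, so that $r=\fbs_z(\phi)\ge1$. Dividing
optimal weights by $r$ turns them into probabilities. A \emph{random block}
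$\mathbf B$, equal to $B$ with probability $w_B/r$, is always sensitive and
satisfies
\begin{equation}\label{eq:block}
  \Prob[i\in\mathbf B]\le 1/r\qquad\text{for every }i\in[q].
\end{equation}
A \emph{random index} $\mathbf i$, equal to $i$ with probability $t_i/r$,
satisfies
\begin{equation}\label{eq:index}
  \Prob[\mathbf i\in B]\ge 1/r\qquad\text{for every sensitive }B.
\end{equation}
These inequalities are just the constraints of the two programs, divided by $r$.

\section{Protocol}

We restate the protocol of \citet{li2026} and prove its two guarantees.

\begin{mdframed}[hidealllines=true,backgroundcolor=gray!10]
\begin{center}\textbf{FBS Debate Protocol}\end{center}

\noindent\textbf{Setup:} An input $x$, an aggregator $M_D$, a depth $d$, and a
threshold $\rho\ge1$.

\smallskip
\noindent\textbf{Initialization:} Alice announces an answer $A(x)$. The current
claim is $(\hat x,a)=(x,A(x))$.

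\smallskip
\noindent\textbf{At level $k=d,\dots,1$:}
\begin{enumerate}
\item Alice sends sub-problems $y=(y_1,\dots,y_q)$ and answers $z\in\zo^q$. She
loses unless $M_D$ accepts $(\hat x,y)$ and $\phi=M_D(\hat x,y,\cdot)$ satisfies
$\phi(z)=a$.
\item Bob solves the dual program for $\phi$ at $z$. Alice loses if
$\fbs_z(\phi)>\rho$.
\item Bob draws a random index $\mathbf i$ as in \eqref{eq:index}, or picks any
index if no block is sensitive. The current claim becomes
$(y_{\mathbf i},z_{\mathbf i})$.
\end{enumerate}

\noindent\textbf{At level $0$:} Alice wins if and only if $a$ equals the oracle's
answer to the query of $\hat x$.
\end{mdframed}

\begin{theorem}[Completeness]\label{thm:complete}
Suppose $x$ has a decomposition tree of depth $d\ge1$ in which every internal
node has FBS at most $\rho$ at the correct answers to its children. Suppose Alice
can list the children of any internal node in time $T_D$, and can solve any node
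in time $T$ with $Q$ queries. Then she can win with probability $1$ using time
$O(d(T_D+qT))$ and $O(dqQ)$ queries.
\end{theorem}

\begin{proof}
Alice follows the tree and answers correctly. She passes Step~1 by
\eqref{eq:agg}, Step~2 by hypothesis, and the last test because her final claim
is true. She expands $d$ nodes and solves $dq+1$ instances.
\end{proof}

\begin{theorem}[Soundness]\label{thm:sound}
If $A(x)\ne L(x)$, then Alice loses with probability at least $\rho^{-d}$,
whatever her strategy.
\end{theorem}

\begin{proof}
Fix Alice's coins. We show by induction on $k$ that, after any history leading to
a false claim at level $k$, she loses with probability at least $\rho^{-k}$. At
level $0$ she loses for certain. At level $k\ge1$ we may assume that she passes
Steps~1 and~2. Let $B=\{i:z_i\ne L(y_i)\}$. By \eqref{eq:agg},
$\phi(z^B)=L(\hat x)\ne a=\phi(z)$, so $B$ is sensitive. By \eqref{eq:index}, Bob
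picks $\mathbf i\in B$ with probability at least $1/\rho$. The claim at level
$k-1$ is then false, and she goes on to lose with probability at least
$\rho^{-(k-1)}$.
\end{proof}

The bound holds for every strategy, so it applies to each of several sequential
runs regardless of the earlier ones. A false answer therefore survives $N$ runs
with probability at most $e^{-N\rho^{-d}}$. This is $1/\mathrm{poly}(n)$ for a
suitable $N=O(\rho^d\log n)$.

\section{Lower Bound}

We now show that order $\rho^d$ queries are necessary on every tree whose steps
all have FBS at least $\rho$.

\paragraph{Setup.}
Let $\cT$ be a complete $q$-ary tree of depth $d$. Each internal node $u$ has
children $u_1,\dots,u_q$ and a function $\phi_u:\zo^q\to\zo$, which in a debate
is the one computed by $M_D$ at $u$. Each leaf $\ell$ has a query $s_\ell$. As in
\citet{li2026}, these queries are pairwise distinct. An oracle $\cO$ gives every
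node a value by
\[
  \val_\cO(\ell)=\cO(s_\ell),\qquad
  \val_\cO(u)=\phi_u\bigl(\val_\cO(u_1),\dots,\val_\cO(u_q)\bigr).
\]
Fix a reference oracle $\cO_Y$, and let $z^u\in\zo^q$ list the values of the
children of $u$ under $\cO_Y$.

\paragraph{Adaptive checker.}
An \emph{$m$-query adaptive checker} $\cV$ stands for Bob and the judge working
together. It is a randomized algorithm that sees all of $\cT$, exchanges
arbitrary messages with Alice, makes at most $m$ adaptive oracle queries, and
then accepts or rejects. We compare its execution under $\cO_Y$ with its
execution under another oracle $\cO_N$. Alice has the same strategy in both,
meaning that her messages are the same function of her coins and the conversation
so far. This function may depend on $\cT$ and $\cO_Y$. The events that $\cV$
accepts in the two executions are $\Acc_Y$ and $\Acc_N$.

The last sentence of the following theorem is Theorem~5.1 of \citet{li2026}.

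\begin{theorem}\label{thm:lower}
Let $\rho\ge1$, and assume $\fbs_{z^u}(\phi_u)\ge\rho$ at each internal node $u$.
There is a distribution $\cD$, depending only on $\cT$ and $\cO_Y$, on oracles
$\cO_N$ with
$\val_{\cO_N}(\mathrm{root})\ne\val_{\cO_Y}(\mathrm{root})$, such that for every
$m$-query adaptive checker and every strategy of Alice,
\[
  \E_{\cO_N\sim\cD}\,\bigl|\Prob[\Acc_Y]-\Prob[\Acc_N]\bigr|
  \le\min\{1,m\rho^{-d}\}.
\]
In particular, for each checker and strategy, some oracle $\cO_N$ changes the
value of the root and has
$|\Prob[\Acc_Y]-\Prob[\Acc_N]|\le\min\{1,m\rho^{-d}\}$.
\end{theorem}

\begin{proof}
Independently at each internal node $u$, draw a random block $\mathbf B_u$ for
$\phi_u$ at $z^u$, as in \eqref{eq:block}. Mark the root, and whenever an
internal node $u$ is marked, mark its children $u_i$ with $i\in\mathbf B_u$. Let
$\cO_N$ be $\cO_Y$ with the answer reversed at the query of every marked leaf,
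and let $\cD$ be its distribution.

\emph{Exactly the marked nodes change value.} This holds at the leaves because
their queries are distinct. If it holds for the children of $u$, then their new
values are $z^u$ when $u$ is unmarked, and $(z^u)^{\mathbf B_u}$ when $u$ is
marked. Since $\mathbf B_u$ is sensitive, it holds for $u$ as well. In
particular, the root changes value.

\emph{The checker rarely sees a change.} A leaf is marked only if each of its $d$
ancestors selects the next node on the path to it. By \eqref{eq:block} and
independence, the two oracles thus disagree on any fixed string with probability
at most $\rho^{-d}$. Now fix the coins of $\cV$ and Alice. This fixes the
execution under $\cO_Y$, and with it a list of at most $m$ queries. Except with
probability at most $m\rho^{-d}$, the oracle $\cO_N$ agrees with $\cO_Y$ on the
whole list, and then the execution under $\cO_N$ is the same one. Averaging over
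the coins,
\[
  \E_{\cO_N}\bigl|\Prob[\Acc_Y]-\Prob[\Acc_N]\bigr|
  \le\Prob_{\cO_N,\,\text{coins}}[\text{the two executions differ}]
  \le\min\{1,m\rho^{-d}\}.
\]
Some oracle in the support of $\cD$ gives an advantage no larger than this
average.
\end{proof}

A checker that finds the value of the root with error at most $\varepsilon<1/2$
under every oracle has advantage at least $1-2\varepsilon$. It therefore needs
$m\ge(1-2\varepsilon)\rho^d$ queries. When every node has FBS exactly $\rho$,
this matches the $O(\rho^d)$ runs, each with one query by the judge, that FBS
debate needs for constant error.

\begin{remark}
The proof uses $\rho$ and $d$ only to bound the probability that a leaf is
marked. For a tree of any shape in which the local FBS values multiply to at
least $R>0$ along every root-to-leaf path, it gives the bound $\min\{1,m/R\}$.
Also, whether a leaf is marked depends only on the blocks drawn along its path.
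Given the vectors $z^u$ on that path, the answer of $\cO_N$ at the leaf can be
produced with at most $d$ new draws, without expanding the rest of the tree.
\end{remark}

\section{Discussion and Open Problems}

Soundness and optimality come from the same computation. Bob multiplies
\eqref{eq:index} along a path to show that he finds a lie with probability at
least $\rho^{-d}$. The adversary multiplies \eqref{eq:block} along a path to show
that no single query does better.

The short proof also shows where each assumption enters. Distinct leaves let us
reverse a marked leaf without disturbing an unmarked one. Real arguments reuse
evidence, and it would be useful to know which limited forms of reuse still admit
a bound in terms of local quantities. The black-box assumption lets us reverse an
arbitrary set of judgments. The question of \citet{li2026}, whether some
plausible structure in human judgment permits better protocols, remains open. Any
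such structure would have to exclude, or make detectable, the random lies
constructed here.

\end{document}
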